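\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\mathrm{dom}\,}

\begin{document}

\title{A Subexponential Proximity Theorem\\ for Integrally Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every point of an unbounded integrally convex set in $\ZZ^n$ is the origin of a
ray in the set with a $\{-1,0,+1\}$-direction.
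This paper proves a finite counterpart with a subexponential bound:
if the diameter of the set is at least $2^{o(n)}\alpha$, then every point is the
origin of a segment of length $\alpha$ in such a direction.
The bound published so far is $(n+1)!\,\alpha/2^{n-1}$.
The result extends to a proximity theorem for integer-valued integrally convex
functions whose value drops by $o(n)$ in a unit step from the given point.
No explicit rate is obtained for the $o(n)$ in the exponent.
\end{abstract}

{\bf Keywords}:
Discrete convex analysis,
Integrally convex set,
Proximity theorem,
Box-integer polyhedron,
Box-TDI polyhedron,
Ramsey's theorem.

\section{Introduction}
\label{SCintro}

Integral convexity, due to Favati--Tardella \cite{FT90}, is the common ground of
the notions of convexity used in discrete convex analysis \cite{Mdca,MT23surv}.
The convex hulls of integrally convex sets are exactly the box-integer polyhedra.
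Murota--Tamura \cite{MT23dec} showed that an integrally convex set is the
Minkowski sum of a bounded and a conic integrally convex set.
Their key step \cite[Proposition 4.2]{MT23dec} implies the following property:
if an integrally convex set $S \subseteq \ZZ^n$ is unbounded, then for every
$x \in S$ there is a nonzero $d \in \{-1,0,+1\}^n$ with $x + kd \in S$ for all
$k=1,2,\ldots$.

The objective of this paper is the finite form of this property.
How large must $S$ be in order that, for every $x \in S$, there is a nonzero
$d \in \{-1,0,+1\}^n$ with $x + \alpha d \in S$?
This is the proximity problem for sets.
It asks how much of $S$ can be missed by a search from $x$ with step length $\alpha$.
The proximity theorem of Moriguchi--Murota--Tamura--Tardella \cite{MMTT19}, which
is valid for all integrally convex functions, shows that a diameter larger than
$\frac{(n+1)!}{2^{n-1}}(\alpha-1)$ is enough.
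An example in the same paper shows that diameter $(n-2)^2(\alpha-1)/4$ is not.

Our first main result, Theorem~\ref{THset}, states that diameter
$C\,2^{\eps n}\alpha$ is enough for every $\eps>0$, where $C$ depends on $\eps$ only.
Thus the threshold grows more slowly than every exponential function of $n$.
The same bound follows for box-TDI polyhedra (Corollary~\ref{COboxTDI}).
Our second main result, Theorem~\ref{THfn}, is a proximity theorem for
integer-valued integrally convex functions.
Its bound is $C^L 2^{\eps n}\alpha$, where $L$ is the largest decrease of the
function in a unit step from the given point.
The proof of Theorem~\ref{THset} goes through this theorem.

A natural approach is to make the coordinates agree with a $\{-1,0,+1\}$-direction
one at a time, in the spirit of the induction on the dimension in \cite{MMTT19}.
A single coordinate can cost half of the available length
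(Example~\ref{EXzono}), so this approach leads to an exponential bound at best.
The technical challenge is to treat many coordinates at once, although no
inequality description of integrally convex sets is available.
We show that, among sufficiently many coordinates, there is a set of $m$ that can
be treated together at the cost of a factor $2^{\eps m}$ (Proposition~\ref{PRkey}).
Ramsey's theorem reduces this statement to a situation that is symmetric in the
coordinates. In that situation the discrete Fenchel duality of Murota--Tamura
\cite{MT22fenc}, combined with the $\{-1,0,+1\}$-directions of the edges, leaves
very few possibilities for the support function.

The results have three limitations.
They do not give a polynomial bound.
The proof uses compactness and yields no explicit value of $C$.
Finally, Theorem~\ref{THfn} gives a subexponential bound only for $L=o(n)$, and
says nothing about general real-valued functions.

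\medskip

The rest of the paper is arranged as follows.
Section~\ref{SCprelim} collects the facts that we use.
Section~\ref{SCresult} states the results, first for sets and then for functions.
Section~\ref{SCproof} contains the proofs, and Section~\ref{SCconcl} lists the
questions that remain.

\section{Preliminaries}
\label{SCprelim}

\subsection{Integrally convex sets and functions}

For $A \subseteq \{1,\ldots,n\}$ we write $\one_A$ for the characteristic vector
of $A$, and $z(A)=\sum_{j\in A} z_j$.
The convex hull of a set $S$ is denoted by $\overline{S}$.
The {\em integral neighborhood} of $x \in \RR^n$ is
\[
 N(x) = \{ z \in \ZZ^n \mid \lfloor x_j \rfloor \le z_j \le \lceil x_j \rceil
 \ (j=1,\ldots,n) \}.
\]
A function $f: \ZZ^n \to \RR\cup\{+\infty\}$ with nonempty effective domain
$\dom f$ is {\em integrally convex} if it has the following rounding property.
\begin{quote}
(R) \ If $x = \sum_k \lambda_k x^k$ is a convex combination of points of $\dom f$,
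then $x$ is also a convex combination $\sum_l \mu_l z^l$ of points of $N(x)$ with
$\sum_l \mu_l f(z^l) \le \sum_k \lambda_k f(x^k)$.
\end{quote}
This is the usual requirement that the local convex extension of $f$ be convex.
A nonempty set is {\em integrally convex} if its indicator function is.

We use the following standard facts; see \cite{Mdca,MT23surv}.
Integral convexity is preserved by an integer translation, by a change of the
signs of coordinates, by the addition of a linear function, and by the restriction
to an integral box that meets the effective domain.
The minimizers of an integrally convex function form an integrally convex set,
if there are any.
An integrally convex set $S$ satisfies $S=\overline{S}\cap\ZZ^n$, and every edge
of $\overline{S}$ is parallel to a $\{-1,0,+1\}$-vector
\cite[Sections 2.1 and 2.3]{MT23surv}.

We also need the discrete Fenchel duality.

\begin{proposition}[Murota--Tamura \cite{MT22fenc}] \label{PRfenchel}
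Let $f:\ZZ^n\to\ZZ\cup\{+\infty\}$ be integrally convex, and let
$g:\ZZ^n\to\ZZ\cup\{+\infty\}$ be separable convex.
If the minimum on the left is finite, then
\[
 \min_{z\in\ZZ^n}\{f(z)+g(z)\}
 = \max_{p\in\ZZ^n}\Bigl\{ \inf_{z\in\ZZ^n}\{f(z)+p^\top z\}
   + \inf_{z\in\ZZ^n}\{g(z)-p^\top z\} \Bigr\}.
\]
\end{proposition}

\subsection{Proximity}

Let $\alpha$ be a positive integer.
A point $x\in\dom f$ is an {\em $\alpha$-local minimizer} of $f$ if
$f(x)\le f(x+\alpha d)$ for all $d\in\{-1,0,+1\}^n$.
For an integrally convex function, a $1$-local minimizer is a global minimizer
\cite{FT90}. For general $\alpha$ the following is known.

\begin{proposition}[{\cite[Theorem 5.1]{MMTT19}}] \label{PRmmtt}
If $x$ is an $\alpha$-local minimizer of an integrally convex function $f$ on
$\ZZ^n$, then $f$ has a minimizer $x^*$ with
$\|x^*-x\|_\infty \le \frac{(n+1)!}{2^{n-1}}(\alpha-1)$.
\end{proposition}

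We do not use this proposition.
The following example shows what can be lost in each coordinate.

\begin{example} \label{EXzono}
Let $S\subseteq\ZZ^3$ consist of the vectors
\[
 \lambda_1(1,0,0)+\lambda_2(1,1,0)+\lambda_3(1,1,1)+\lambda_4(1,0,1),
 \qquad \lambda_k\in\{0,1,\ldots,\alpha-1\}.
\]
The four generators form a totally unimodular matrix, and hence $S$ is integrally
convex. It contains $\zero$ and $(\alpha-1)(4,2,2)$.
It contains no $\alpha d$ with a nonzero $d\in\{-1,0,+1\}^3$, since such a point
would need $\lambda_k=\alpha$ for some $k$.
To make the second component equal to zero or to the first component, one must
reduce the first component from $4(\alpha-1)$ to $2(\alpha-1)$.
The third component then costs another factor of two.
\end{example}

\section{Results}
\label{SCresult}

\subsection{Long segments in integrally convex sets}

We say that $z$ lies {\em between} $x$ and $y$ if
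$\min(x_j,y_j)\le z_j\le\max(x_j,y_j)$ for all $j$.
Our first main result reads as follows.

\begin{theorem} \label{THset}
For every $\eps>0$ there is a constant $C$, independent of $n$ and $\alpha$, with
the following property.
Let $S\subseteq\ZZ^n$ be integrally convex, let $\alpha$ be a positive integer,
and let $x,y\in S$ satisfy
\[
 |y_i-x_i| = \|y-x\|_\infty \ge C\,2^{\eps n}\alpha
\]
for an index $i$.
Then there is $d\in\{-1,0,+1\}^n$ with $d_i\ne0$ such that the points
$x+kd$ $(k=0,1,\ldots,\alpha)$ belong to $S$ and lie between $x$ and $y$.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{THfn} below. We may assume $y_i>x_i$.
Let $f(z)=-z_i$ if $z\in S$ lies between $x$ and $y$, and $f(z)=+\infty$ otherwise.
This function is integer-valued and integrally convex, and it has $L\le1$ at $x$.
Each of its minimizers is at distance $\|y-x\|_\infty$ from $x$.
By Theorem~\ref{THfn}, $x$ is not an $\alpha$-local minimizer.
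Hence $x+\alpha d\in\dom f$ for some $d\in\{-1,0,+1\}^n$ with $d_i=1$.
The intermediate points belong to $\overline{S}\cap\ZZ^n=S$.
\end{proof}

If the $\ell_\infty$-diameter of $S$ is at least $2C\,2^{\eps n}\alpha$, then every
$x\in S$ has a partner $y$ as in the theorem.
For unbounded $S$ we can let $\alpha\to\infty$, and recover the property of rays
quoted in the introduction.

The theorem has a version without integrality.

\begin{corollary} \label{COboxTDI}
Let $\eps$ and $C$ be as in Theorem~\ref{THset}.
For a box-TDI polyhedron $P\subseteq\RR^n$ and distinct rational points $x,y\in P$,
there is a nonzero $d\in\{-1,0,+1\}^n$ with
\[
 x+\frac{\|y-x\|_\infty}{C\,2^{\eps n}}\,d\in P .
\]
\end{corollary}

\begin{proof}
Take a large positive integer $k$ such that $kP$ is an integer polyhedron and
$kx,ky\in\ZZ^n$.
Every integer dilation of a box-TDI polyhedron that is an integer polyhedron is
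box-integer \cite{CGR21}. Hence $kP\cap\ZZ^n$ is integrally convex.
Apply Theorem~\ref{THset} with
$\alpha=\lfloor k\|y-x\|_\infty/(C2^{\eps n})\rfloor$, and let $k\to\infty$ along a
sequence on which $d$ is constant.
\end{proof}

\subsection{Proximity for integer-valued functions}

Our second main result is the following.

\begin{theorem} \label{THfn}
For every $\eps>0$ there is a constant $C>1$, independent of $n$, $\alpha$, and $L$,
with the following property.
Let $f:\ZZ^n\to\ZZ\cup\{+\infty\}$ be integrally convex, let $x$ be an
$\alpha$-local minimizer of $f$, and put
\[
 L=f(x)-\min\{f(x+d)\mid d\in\{-1,0,+1\}^n\}.
\]
Then $f$ has a minimizer $x^*$ with
$\|x^*-x\|_\infty< C^{L}\,2^{\eps n}\alpha$.
\end{theorem}

The proof is given in Section~\ref{SCproofTHfn}.

\begin{remark}
The theorem applies, for instance, to an integer linear objective $w$ over an
arbitrary integrally convex set, with $L\le\|w\|_1$.
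The quadratic lower bound of \cite[Example 4.5]{MMTT19} is of this kind.
There the objective equals $-2$ times a single coordinate on the effective domain,
so that $L\le2$.
\end{remark}

The proof rests on the next proposition, which concerns a family of integrally
convex sets that varies convexly with a parameter.

\begin{proposition} \label{PRkey}
For every $\eps$ with $0<\eps\le1$ there is a positive integer $K$ with the
following property.
Let $T\ge K$ be an integer.
For each integer $s$ with $T/K\le s\le T$, let $S_s\subseteq\{0,1,\ldots,s\}^n$ be
an integrally convex set, and suppose that
\begin{equation} \label{convfam}
 \overline{S_{s-1}}+\overline{S_{s+1}}\subseteq 2\,\overline{S_s}
\end{equation}
whenever the three sets are defined.
Suppose also that some point of $S_T$ has at least $K$ components not exceeding $T/2$,
and let $J$ be a set of $K$ such indices.
Then there exist $I\subseteq J$, an integer $s$ with $T/K\le s\le T$, and
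$z\in S_s$ such that
\[
 |I|\ge 2/\eps,\qquad s\ge 2^{-\eps|I|}\,T,\qquad z(I)\le s/2 .
\]
\end{proposition}

The point is that the {\em sum} of the components in $I$, and not only each of
them, is at most $s/2$.

\section{Proofs}
\label{SCproof}

The statements depend on each other as follows, where an arrow means
``is used in the proof of.''
\begin{center}
\begin{tabular}{ccccccc}
Prop.~\ref{PRfenchel} & & Lemma~\ref{LMcalm} & & Lemma~\ref{LMsettle} & & \\
$\downarrow$ & & $\downarrow$ & & $\downarrow$ & & \\
Lemma~\ref{LMenv} & $\rightarrow$ & Prop.~\ref{PRkey} & $\rightarrow$ &
Thm~\ref{THfn} & $\rightarrow$ & Thm~\ref{THset}
\end{tabular}
\end{center}

\subsection{Settling coordinates}
\label{SCsettle}

In this section $f:\ZZ^n\to\ZZ\cup\{+\infty\}$ is integrally convex with $f(\zero)=0$.
A {\em pattern} is a pair $(U,Z)$ of disjoint sets of indices with $U\ne\emptyset$.
The indices in $U\cup Z$ are called {\em settled}.
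For an integer $s\ge0$ define
\begin{align*}
 B_s&=\{x\in\{0,1,\ldots,s\}^n \mid x_j=s\ (j\in U),\ x_j=0\ (j\in Z)\},\\
 F(s)&=\min\{f(x)\mid x\in B_s\}.
\end{align*}
Consider a convex combination of points from the sets $B_{s'}$ in which the average
of $s'$ is an integer $s$.
It lies in $\overline{B_s}$, and its integral neighborhood is contained in $B_s$.
Hence (R) shows that $F$ is a convex function on $\{0,1,2,\ldots\}$ with $F(0)=0$.

Let $I$ be a nonempty set of unsettled indices.
We may add $I$ to $Z$, or add it to $U$.
For $x\in B_s$ put $z=x$ in the first case and $z=s\one-x$ in the second, where
$\one=(1,\ldots,1)$.
In both cases $z\ge\zero$, and $x$ obeys the new pattern if and only if $z(I)=0$.
Let $F'$ denote the function $F$ of the new pattern.

The following lemma is a variant of the parallelogram inequality for functions of
two variables \cite[Proposition 3.3]{MMTT19}.

\begin{lemma} \label{LMsettle}
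Let $x\in B_t\cap\dom f$, and suppose that $\delta=z(I)$ satisfies $\delta<t$.
Then
\[
 F'(t-\delta)+F(\delta)\le f(x).
\]
\end{lemma}

\begin{proof}
We may assume $\delta>0$.
To each $x'\in B_s\cap\dom f$ with $0\le s\le t$ associate the {\em data point}
$(s,z'(I),f(x'))$, where $z'$ is defined from $x'$ as above.
Let $\Gamma(s,y)$ be the largest convex function below the data points.
It is a polyhedral convex function on a polygon $\Pi$ that contains $(0,0)$ and
$(t,\delta)$.

Consider a bounded edge $E$ of the epigraph of $\Gamma$ on which $s$ is not constant.
Its endpoints are data points. Let $s_1$ be the smaller value of $s$ at the endpoints.
By (R), the point of $E$ with $s=s_1+1$ lies on or above a convex combination of
data points with $s=s_1+1$.
Since $E$ is a face of the epigraph, these data points belong to $E$.
Thus $y$ takes integer values on $E$ at $s=s_1$ and $s=s_1+1$, and the slope
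$dy/ds$ along $E$ is an integer.

It follows that every side of $\Pi$ and every crease of $\Gamma$ has a normal
vector $a$ equal to $(1,0)$ or to $(-k,1)$ with $k\in\ZZ$.
For $u=(1,0)$ and $v=(1,1)$ this gives
\begin{equation} \label{samesign}
 (a^\top u)(a^\top v)\ge0 .
\end{equation}
The polygon $\Pi$ is not a segment, because $\delta/t\notin\ZZ$.
By \eqref{samesign}, each of its defining inequalities, being valid at $(0,0)$ and
$(t,\delta)$, is valid on the whole parallelogram spanned by $(t-\delta)u$ and
$\delta v$.
Inside $\Pi$ the Hessian of $\Gamma$ is a measure carried by the creases, on each
of which it is a nonnegative multiple of $aa^\top$.
By \eqref{samesign} again, the mixed derivative $\partial_u\partial_v\Gamma$ is
nonnegative. Integrating it over the parallelogram, we obtain
\[
 \Gamma(t-\delta,0)+\Gamma(\delta,\delta)\le\Gamma(0,0)+\Gamma(t,\delta)\le f(x).
\]
Finally, (R) gives $F'(t-\delta)\le\Gamma(t-\delta,0)$ and
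$F(\delta)\le\Gamma(\delta,\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{THfn}}
\label{SCproofTHfn}

In this section we derive Theorem~\ref{THfn} from Proposition~\ref{PRkey}.
Let $0<\eps\le1$ and let $K$ be given by that proposition.
We prove the theorem with $2\eps$ in place of $\eps$ and with $C=2K\cdot16^K$.

We may assume $x=\zero$ and $f(\zero)=0$.
We may also assume that $\dom f$ is bounded.
Indeed, if the assertion holds for the restriction of $f$ to every large box, then
the minimum of $f$ within the stated distance is its global minimum.
For a nonzero $y\in\dom f$, property (R) applied to $y/\|y\|_\infty$, as a convex
combination of $\zero$ and $y$, shows
\begin{equation} \label{lowerL}
 f(y)\ge -L\|y\|_\infty .
\end{equation}

Let $x^*$ be a minimizer of $f$ with the smallest norm $M=\|x^*\|_\infty$.
To derive a contradiction, assume
\begin{equation} \label{Mlarge}
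 M\ge C^L\,2^{2\eps n}\alpha .
\end{equation}
By changing signs we may assume $x^*\ge\zero$.

A {\em state} consists of a pattern and positive integers $t$ and $k$ satisfying
\begin{equation} \label{invariant}
 F(t)\le -kt .
\end{equation}
By \eqref{lowerL}, every state has $k\le L$.
For the initial pattern take $U=\{i\}$ and $Z=\emptyset$, where $x^*_i=M$.
The choice of $x^*$ gives $F(M)<F(M-1)$.
Since $F$ is convex and integer-valued, we have $F(M)\le-M$.
So $t=M$ and $k=1$ form a state, and in particular $L\ge1$.

\begin{claim} \label{CLmove}
Consider a state with $t\ge2K$ in which some index is unsettled.
Then there is another state, with parameters $t'$ and $k'$, of one of the following
types.
\begin{enumerate}
\item[{\rm(i)}] The pattern is unchanged, $k'=k+1$, and $t'\ge t/(2K)$.
\item[{\rm(ii)}] A nonempty set $I$ of indices is newly settled, $k'=k$, and
$t'\ge2^{-2\eps|I|}t$.
\item[{\rm(iii)}] One index is newly settled, $k'=k$, and $t'\ge t/4$.
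\end{enumerate}
Type {\rm(iii)} is needed only if fewer than $2K$ indices are unsettled.
\end{claim}

\begin{proof}
If $F(s)\le-(k+1)s$ for an integer $s$ with $t/(2K)\le s\le t$, we obtain (i).
Assume that there is no such $s$.
For an integer $s$ with $t/(2K)\le s\le t/2$, convexity gives
\[
 -(k+1)<\frac{F(s)}{s}\le F(s+1)-F(s)\le\frac{F(t)-F(s)}{t-s}
 <-k+\frac{s}{t-s}\le-k+1 .
\]
Hence $F(s+1)-F(s)=-k$.
Put $T=\lceil t/2\rceil\ge K$.
Then there is an integer $b$ such that
\begin{equation} \label{flat}
 F(s)=-ks-b\quad(T/K\le s\le T),\qquad F(s)\ge-ks-b\quad(s\ge0).
\end{equation}

For $T/K\le s\le T$ let $X_s$ be the set of minimizers of $f$ on $B_s$, which is
integrally convex.
Since $F$ is affine on this range, (R) implies
$\overline{X_{s-1}}+\overline{X_{s+1}}\subseteq2\overline{X_s}$.
Suppose that $x\in X_s$, and that $\delta=z(I)\le s/2$ for a set $I$ of unsettled
indices, where $z=x$ or $z=s\one-x$.
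Lemma~\ref{LMsettle} and \eqref{flat} give
\[
 F'(s-\delta)\le(-ks-b)-(-k\delta-b)=-k(s-\delta).
\]
So we obtain a state in which $I$ is settled, with $k'=k$ and $t'=s-\delta\ge s/2$.

Take any $x\in X_T$.
For an unsettled index $j$, one of $x_j$ and $T-x_j$ is at most $T/2$.
With $I=\{j\}$ and $s=T$ we obtain (iii).
If at least $2K$ indices are unsettled, then $K$ of them satisfy $x_j\le T/2$, or
$K$ of them satisfy $T-x_j\le T/2$.
We apply Proposition~\ref{PRkey} to $S_s=X_s$ in the first case and to
$S_s=s\one-X_s$ in the second.
Since $|I|\ge2/\eps$, the resulting state has
$t'\ge2^{-\eps|I|}t/4\ge2^{-2\eps|I|}t$.
This is (ii).
\end{proof}

We apply Claim~\ref{CLmove} repeatedly.
Type (i) occurs at most $L-1$ times, and type (iii) at most $2K$ times.
By \eqref{Mlarge}, every state that we reach satisfies
\[
 t\ge M\cdot(2K)^{-(L-1)}\cdot2^{-2\eps n}\cdot4^{-2K}\ge2K\alpha .
\]
The process therefore continues until all indices are settled.
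At that point $B_s=\{s\one_U\}$, and \eqref{invariant} together with the convexity
of $F$ yields
\[
 f(\alpha\one_U)=F(\alpha)\le-k\alpha<f(\zero).
\]
This contradicts the $\alpha$-local minimality of $\zero$, and
Theorem~\ref{THfn} follows.

\subsection{Two lemmas}
\label{SClemmas}

For the proof of Proposition~\ref{PRkey} we prepare a lemma on support functions
and a lemma on sequences.

The first lemma says that, on a unit cube of objective vectors, the optimal value
over an integrally convex set is determined by its values at the vertices, up to
an error independent of the size of the set.

\begin{lemma} \label{LMenv}
Let $S\subseteq\ZZ^n$ be a bounded integrally convex set, and define
$h(c)=\min\{c^\top z\mid z\in S\}$.
Let $A$ and $I$ be disjoint sets of indices, and let $\psi$ be the least concave
function on $[0,1]^I$ with $\psi(\one_B)=h(\one_{A\cup B})$ for all $B\subseteq I$.
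Then
\[
 \psi(c)\le h(\one_A+c)\le\psi(c)+|I|\qquad(c\in[0,1]^I),
\]
where $c$ is extended by zero outside $I$.
\end{lemma}

\begin{proof}
The first inequality holds because $h$ is concave.
For the second, put
\[
 \Psi(w)=\max_{B\subseteq I}\{h(\one_{A\cup B})-w(B)\}\qquad(w\in\RR^I).
\]
By linear programming duality, $\psi(c)=\Psi(w)+c^\top w$ for some $w$.
Let $w'=\lceil w\rceil$.
Then $\Psi(w')\le\Psi(w)$ and $c^\top w'\le c^\top w+|I|$.

Apply Proposition~\ref{PRfenchel} to the function $z(A)$ on $S$ and to
$g(z)=\sum_{j\in I}\max(z_j-w'_j,0)$.
For an integer vector $p$, the infimum of $g(z)-p^\top z$ is finite only if
$p=\one_B$ with $B\subseteq I$, and then it equals $-w'(B)$.
Hence there is $z\in S$ with $z(A)+g(z)=\Psi(w')$.
For this $z$ we have
\[
 h(\one_A+c)\le z(A)+c^\top z\le z(A)+g(z)+c^\top w'\le\psi(c)+|I| . \qedhere
\]
\end{proof}

Let $(b_r\mid r=0,1,2,\ldots)$ be a sequence of real numbers.
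The numbers $b_{r+1}-b_r$ are its {\em increments}.
An interval $[k,k']$ of integers is a {\em dip} if $k'-k\ge3$ and all the points
$(r,b_r)$ with $k<r<k'$ lie strictly below the chord from $(k,b_k)$ to $(k',b_{k'})$.
The {\em slope} of the dip is the slope of this chord.
The sequence is {\em dip-closed} if every interval that contains a dip is a dip.

In a dip-closed sequence, a dip $[k,k']$ of slope $\sigma$ separates the increments:
\begin{equation} \label{separate}
 b_{r+1}-b_r>\sigma\quad(r\ge k'),\qquad b_{r+1}-b_r<\sigma\quad(r<k).
\end{equation}
Indeed, for $r\ge k'$ the interval $[k,r+1]$ is a dip.
So its slope is larger than that of $[k,r]$ and smaller than $b_{r+1}-b_r$.
The other case is symmetric.

For $\eta\ge0$, we say that the sequence is {\em $\eta$-calm} on an interval if
there is an affine function $l$ such that $b_r\le l(r)+\eta$ throughout the
interval, and $b_r\ge l(r)-\eta$ for at least one of any two consecutive indices in it.
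This definition allows an oscillation of period two, such as $0,-1,0,-1,\ldots$,
which has no dips.

\begin{lemma} \label{LMcalm}
Let $m$ be a positive integer and let $\eta>0$.
For a dip-closed sequence with increments in $[0,1]$, the number of indices $r$
such that the sequence is not $\eta$-calm on $[r,r+m]$ is bounded by a constant
depending only on $m$ and $\eta$.
\end{lemma}

\begin{proof}
We may assume $\eta\le1$. Put $\theta=\eta/m$.
Call an interval {\em good} if it has one of the following two properties:
\begin{enumerate}
\item[(1)] its increments differ from each other by at most $\theta$;
\item[(2)] on it the sequence has a concave majorant whose slopes differ by at most
$\theta$, and which touches the sequence at one of any two consecutive indices.
\end{enumerate}
The sequence is $\eta$-calm on each subinterval of length $m$ of a good interval.
So it suffices to divide an arbitrary interval $[0,R]$ into $O(\theta^{-2})$ good
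intervals.

First consider an interval that contains no dip.
Its least concave majorant touches the sequence at one of any two consecutive
indices, since otherwise two successive points of contact would span a dip.
The slopes of this majorant are monotone and lie in $[0,1]$.
Hence the interval divides into $O(\theta^{-1})$ intervals with property (2).

In general, put $p_0=0$, and let $p_{i+1}$ be the least $p\le R$ such that $[p_i,p]$
contains a dip, as long as there is such a $p$.
Choose a dip in each segment $[p_i,p_{i+1}]$, and let $\sigma_i\in[0,1]$ be its slope.
By \eqref{separate} we have $\sigma_0<\sigma_1<\cdots$.
Group the segments according to the value of $\lfloor\sigma_i/\theta\rfloor$.
This gives $O(\theta^{-1})$ groups of consecutive segments.
If the first and the last segment are removed from a group, the remaining interval
has property (1) by \eqref{separate}.
Each removed segment consists of an interval without a dip and an interval of
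length one.
The part of $[0,R]$ after the last segment contains no dip either.
Dividing these $O(\theta^{-1})$ intervals as above completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{PRkey}}
\label{SCproofkey}

In this section we prove Proposition~\ref{PRkey} by contradiction.
Fix $\eps$, and assume that there is a counterexample for every $K$.
We first pass to a limit that is symmetric in the coordinates (Claim~\ref{CLlimit}).
This use of Ramsey's theorem \cite{Ram30} is the one familiar from the
construction of spreading models by Brunel--Sucheston \cite{BS74}.
In the limit we find many places where the contribution of an additional coordinate
is a proper fraction of the parameter (Claim~\ref{CLselect}).
We then show that, at most such places, this contribution is close to an affine
function with an integer slope, which is impossible.

A function on an open interval is said to have {\em integer slopes} if, on each
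compact subinterval, it is piecewise linear with integer slopes.
A locally uniform limit of convex functions with integer slopes is again such a
function, because the derivatives converge wherever the limit is differentiable.

\begin{claim} \label{CLlimit}
There are functions $D_0,D_1,D_2,\ldots$ on the interval $(0,1)$ with the following
properties.
\begin{enumerate}
\item[{\rm(a)}] Each $D_r$ is convex with integer slopes, and
\[
 0\le D_r(\tau)\le r\tau/2,\qquad 0\le D_{r+1}(\tau)-D_r(\tau)\le\tau,\qquad
 2D_3(\tau)\ge3D_2(\tau).
\]
\item[{\rm(b)}] $D_r(\tau)>0$ if $r\ge2/\eps$ and $\tau\ge2^{-\eps r}$.
\item[{\rm(c)}] For each $r$, the following function is convex with integer slopes:
\begin{equation} \label{Gdef}
 G_r=\max\Bigl\{D_{r+1}+D_{r+2},\ D_r+D_{r+3},\
 \frac{D_r+3D_{r+2}}{2},\ \frac{3D_{r+1}+D_{r+3}}{2}\Bigr\}.
\end{equation}
\item[{\rm(d)}] For each $\tau$, the sequence $(D_r(\tau)\mid r=0,1,2,\ldots)$ is
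dip-closed.
\end{enumerate}
\end{claim}

\begin{proof}
For a counterexample, put $h_s(c)=\min\{c^\top z\mid z\in S_s\}$.
By \eqref{convfam} this is a convex function of $s$.
Interpolate it linearly, and define
\[
 H(c,\tau)=h_{\tau T}(c)/T .
\]
For an integer vector $c$, the function $H(c,\cdot)$ is convex with integer slopes.

Given a positive integer $\nu$, color each set $A\subseteq J$ with $|A|\le\nu$ by
the list of the numbers $\lfloor\nu H(\one_A,i/\nu)\rfloor$ $(i=1,\ldots,\nu)$.
The number of colors is bounded in terms of $\nu$.
If $K\ge2\nu$ is large enough, Ramsey's theorem gives $J_\nu\subseteq J$ with
$|J_\nu|=\nu$ in which subsets of the same size have the same color.
We fix such a counterexample for each $\nu$.
The functions $H(\one_A,\cdot)$ are convex and lie between $0$ and $|A|$.
For fixed $|A|$ they are therefore uniformly Lipschitz on compact subsets of $(0,1)$.
Along a subsequence of $\nu\to\infty$, we obtain for every $r$ a locally uniform limit
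\[
 D_r(\tau)=\lim H(\one_A,\tau)\qquad(A\subseteq J_\nu,\ |A|=r),
\]
which does not depend on the choice of the sets $A$.
Note that $T\ge K\to\infty$.

(a) We have $H(\one_A,1)\le r/2$ by the choice of $J$.
At the left end of the range of $\tau$, which tends to $0$, we have
$H(\one_A,\tau)\le r\tau$. Convexity then gives $D_r(\tau)\le r\tau/2$.
The nonnegativity and the bounds on $D_{r+1}-D_r$ follow from
$S_s\subseteq\{0,\ldots,s\}^n$.
The last inequality holds because, for $|A|=3$, the number $2z(A)$ is the sum of
$z(B)$ over the three pairs $B\subseteq A$.

(b) In a counterexample we have $h_s(\one_A)>s/2$ whenever $|A|\ge2/\eps$ and
$s\ge2^{-\eps|A|}T$. Hence $D_r(\tau)\ge\tau/2$ in the stated range.

For (c) and (d), take disjoint $A,I\subseteq J_\nu$ of fixed sizes with $|A|=r$.
Lemma~\ref{LMenv} shows
\begin{equation} \label{envlimit}
 H(\one_A+c,\tau)\to\psi(c)\qquad(c\in[0,1]^I),
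\end{equation}
where $\psi$ is the least concave function on $[0,1]^I$ with
$\psi(\one_B)=D_{r+|B|}(\tau)$ for $B\subseteq I$.

(c) Let $|I|=3$.
By symmetry, $\psi(\one_I/2)$ is the value at $3/2$ of the least concave majorant of
$D_{r+i}(\tau)$ $(i=0,1,2,3)$, which is $G_r(\tau)/2$.
Thus $G_r$ is the limit of the functions $H(2\cdot\one_A+\one_I,\cdot)$, which are
convex with integer slopes.

(d) Let $[r,r+q]$ be a dip, where $q\ge3$, and let $l$ be the affine function with
$l(0)=D_r(\tau)$ and $l(q)=D_{r+q}(\tau)$.
We show $D_{r+q+1}(\tau)>l(q+1)$, which implies that $[r,r+q+1]$ is a dip.

Suppose otherwise, and take $|I|=q+1$. We identify $I$ with $\{1,\ldots,q+1\}$.
Then $\psi(c)\le l(c(I))$ on $[0,1]^I$.
Equality holds exactly on the convex hull $Q$ of the vertices of the cube at which
it holds. These vertices are $\zero$, the $q+1$ vectors $\one_{I\setminus\{j\}}$,
and possibly $\one_I$. In particular, $Q$ is full-dimensional.
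The vector
\[
 a=(1-q,1,1,\ldots,1)\in\RR^I
\]
is orthogonal to $\one_{I\setminus\{j\}}$ for $j\ne1$, and has positive inner
products with $\one_{I\setminus\{1\}}$ and $\one_I$.
So $a^\top c\ge0$ defines a facet of $Q$, and this facet meets the interior of the cube.
The piecewise linear function $\psi$ is not differentiable at the points of this
facet that are interior to the cube.

On the other hand, the edges of $\overline{S_s}$ are parallel to
$\{-1,0,+1\}$-vectors.
Hence $H(\one_A+c,\tau)$ is affine in $c$ on each chamber of the arrangement of the
hyperplanes
\[
 e^\top c=k\qquad(e\in\{-1,0,+1\}^I\setminus\{\zero\},\ k\in\ZZ,\ |k|\le r).
\]
This arrangement does not depend on $\nu$.
By \eqref{envlimit}, $\psi$ is also affine on each chamber.
The facet must then lie in one of these hyperplanes.
But $a$ is not parallel to a $\{-1,0,+1\}$-vector, since $q\ge3$.
This is a contradiction.

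The same argument, with $c$ replaced by $\one_I-c$, shows that a dip can be extended
by one step to the left.
\end{proof}

For $j\ge2$ put $\tau_j=2^{-j}$. We also define
\[
 \ell=\lceil6/\eps\rceil+3,\qquad \Omega=\Bigl(\frac1{8\ell},\,2\Bigr).
\]
Let $V(r,j)$ denote the total increase of the slope of $G_r$ on the open interval
$\tau_j\Omega$.

\begin{claim} \label{CLselect}
There is a positive integer $m$, depending only on $\eps$, with the following property.
For arbitrarily large $R$, there is $j\ge2$ such that at least $R/4$ indices $r$
satisfy
\begin{gather}
 V(r,j)\le m,\qquad V(r+m,j)\le m, \label{fewkinks}\\
 \frac{\tau_j}{2\ell}\le\frac{G_{r+1}(\tau_j)-G_r(\tau_j)}{2}\le\frac{3\tau_j}{4}.
 \label{fraction}
\end{gather}
\end{claim}

\begin{proof}
By Claim~\ref{CLlimit}(a), $D_r(\tau)$ is nondecreasing in both $r$ and $\tau$, and
tends to $0$ as $\tau\to0$. The slope of $D_r$ is at least $1$ wherever $D_r$ is
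positive. Define
\[
 a_j=\max\{r\mid D_r(\tau_j)=0\}.
\]
These numbers are nondecreasing in $j$, and $a_j<j/\eps$ by Claim~\ref{CLlimit}(b).
Moreover, $a_j\ge2$ for all large $j$.
Otherwise $D_2$ would be positive on $(0,1)$, and hence $D_2(\tau)\ge\tau$.
By Claim~\ref{CLlimit}(a) this would give $D_3(\tau)=3\tau/2$, whose slope is not an
integer.

Let $P$ be a large integer and put $R=\lceil100P/\eps\rceil$.
We choose $j$ among $P,P+1,\ldots,2P-1$.
Since $a_{2P}<2P/\eps$, all but at most $P/3$ of these values satisfy
\begin{equation} \label{goodj1}
 a_{j+1}-a_j\le6/\eps .
\end{equation}
By \eqref{Gdef} we have $0\le G_r(\tau)\le(2r+3)\tau/2$.
Hence the slopes of $G_r$ on $(0,1/2)$ lie between $0$ and $2r+3$.
Each point belongs to at most $\omega=\log_2(16\ell)+1$ of the intervals $\tau_j\Omega$.
Therefore
\[
 \sum_{j\ge2}\ \sum_{r<2R}V(r,j)\le\omega\sum_{r<2R}(2r+3)\le5\omega R^2 .
\]
So all but at most $P/3$ values of $j$ satisfy
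\begin{equation} \label{goodj2}
 \sum_{r<2R}V(r,j)\le\frac{15\omega R^2}{P}\le\frac{mR}{100},
\end{equation}
where $m=\lceil160000\,\omega/\eps\rceil$.
We fix $j$ with both \eqref{goodj1} and \eqref{goodj2}, and count the indices $r<R$
that fail one of the required conditions.

By \eqref{goodj2}, condition \eqref{fewkinks} fails for at most $R/50$ indices,
provided that $R\ge m$.

The differences $G_{r+1}(\tau_j)-G_r(\tau_j)$ are nonnegative, and their sum over
$r<R$ is at most $(2R+3)\tau_j/2$.
So the upper bound in \eqref{fraction} fails for at most $2R/3+1$ indices.

For the lower bound in \eqref{fraction}, put $k=a_j-2\ge0$ and $k''=a_{j+1}+1$.
We have $k''-k\le\ell$ by \eqref{goodj1}.
Since $D_{k''}(\tau_{j+1})>0$, we also have
$D_{k''}(\tau_j)\ge\tau_j-\tau_{j+1}=\tau_j/2$.
Let $k'$ be the smallest integer in $(k,k'']$ that maximizes $D_{k'}(\tau_j)/(k'-k)$.
The maximum is at least $\tau_j/(2\ell)$.
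As $D_k$, $D_{k+1}$, and $D_{k+2}$ vanish at $\tau_j$, the interval $[k,k']$ is a dip
of the sequence $(D_r(\tau_j))$, with slope at least $\tau_j/(2\ell)$.
By Claim~\ref{CLlimit}(d) and \eqref{separate},
\[
 D_{r+1}(\tau_j)-D_r(\tau_j)>\tau_j/(2\ell)\qquad(r\ge k'').
\]
In view of \eqref{Gdef}, the lower bound in \eqref{fraction} holds for all $r\ge k''$.
It thus fails for at most $k''\le R/50+1$ indices.

In total, at most $(2/3+1/25)R+2$ indices fail, which is less than $3R/4$ for large $R$.
\end{proof}

We now take a second limit.
Let $\nu$ be a positive integer, and consider the finitely many sequences
\[
 \Bigl(\frac{D_r(\tau_j\tau)}{2\tau_j}\ \Bigm|\ r=0,1,2,\ldots\Bigr),
 \qquad\tau\in\Omega\cap\frac1\nu\ZZ .
\]
They are dip-closed, with increments in $[0,1]$.
By Lemma~\ref{LMcalm}, all of them are $(1/\nu)$-calm on $[r,r+m+3]$, except for a
number of indices $r$ that is bounded independently of $j$.
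Taking $R$ large in Claim~\ref{CLselect}, we find a pair $(r,j)=(r_\nu,j_\nu)$ that
is not exceptional and satisfies \eqref{fewkinks} and \eqref{fraction}.

Let $\rho_\nu$ be an affine function with an integer slope that agrees with
$G_r(\tau_j\tau)/(2\tau_j)$ at $\tau=1$, and whose slope differs from the right
derivative of that function at $\tau=1$ by at most $1$.
For $\tau\in\Omega$ define
\begin{align*}
 \phi^\nu_i(\tau)&=D_{r+i}(\tau_j\tau)/\tau_j-\rho_\nu(\tau)
 &&(i=0,1,\ldots,m+3),\\
 g^\nu_i(\tau)&=G_{r+i}(\tau_j\tau)/\tau_j-2\rho_\nu(\tau)
 &&(i=0,1,\ldots,m).
\end{align*}
All these functions are convex with integer slopes.
The function $g^\nu_0$ is bounded independently of $\nu$ by \eqref{fewkinks}.
So are the others, by the bounds on $D_{r+1}-D_r$.
Along a subsequence they converge locally uniformly on $\Omega$ to convex functions
$\phi_i$ and $g_i$ with integer slopes.
The relation \eqref{Gdef} holds with $g$ and $\phi$ in place of $G$ and $D$.

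For every $\tau\in\Omega$, the sequence $(\phi_i(\tau))$ is $0$-calm on $[0,m+3]$.
To see this, approximate $\tau$ by points of $\frac1\nu\ZZ$, and note that the
affine functions in the definition of calmness have bounded coefficients.
Thus there are numbers $\lambda(\tau)$ and $\sigma(\tau)$ with
\begin{equation} \label{touch}
 \phi_i(\tau)\le\lambda(\tau)+i\,\sigma(\tau)\qquad(i=0,1,\ldots,m+3),
\end{equation}
where equality holds for at least one of any two consecutive indices $i$.
The four terms in \eqref{Gdef} correspond to the four ways of choosing one index
from $\{i,i+1\}$ and one from $\{i+2,i+3\}$.
It follows that $g_i=2\lambda+(2i+3)\sigma$, and hence
\begin{equation} \label{sigma}
 \sigma=\frac{g_1-g_0}{2}=\frac{g_m-g_0}{2m}.
\end{equation}
In particular, $\sigma$ is continuous, and piecewise linear on compact subintervals.

\begin{claim} \label{CLaffine}
The function $\sigma$ is affine on $\Omega$, and its slope is an integer.
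\end{claim}

\begin{proof}
At each $\tau$, equality holds in \eqref{touch} for $i=1$ or for $i=2$.
Since $g_0=2\lambda+3\sigma$, this means
\[
 \sigma(\tau)=g_0(\tau)-2\phi_1(\tau)\qquad\mbox{or}\qquad
 \sigma(\tau)=2\phi_2(\tau)-g_0(\tau).
\]
On an interval where $\sigma$, $g_0$, $\phi_1$, and $\phi_2$ are all affine, one of
these identities holds throughout. So $\sigma$ has integer slopes.
By \eqref{fewkinks}, the slope of each of $g_0$ and $g_m$ increases by at most $m$
on $\Omega$.
By \eqref{sigma}, any two slopes of $\sigma$ then differ by at most $1/2$.
Hence they are all equal.
\end{proof}

From Claim~\ref{CLlimit}(a), \eqref{fraction}, and \eqref{sigma} we have
\[
 0\le\sigma(\tau)\le\tau\quad(\tau\in\Omega),\qquad
 \frac1{2\ell}\le\sigma(1)\le\frac34 .
\]
Put $\tau^*=1/(4\ell)\in\Omega$.
If the slope of $\sigma$ is at most $0$, then
$\sigma(1)\le\sigma(\tau^*)\le1/(4\ell)$.
If the slope is at least $1$, then $\sigma(1)\ge1-\tau^*>3/4$.
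By Claim~\ref{CLaffine} one of these cases occurs, and each contradicts the bounds
on $\sigma(1)$.
This proves Proposition~\ref{PRkey}.

\section{Conclusion}
\label{SCconcl}

The diameter that forces a segment of length $\alpha$ at every point of an
integrally convex set is at least of order $n^2\alpha$ (for $\alpha\ge2$) and at
most $2^{o(n)}\alpha$.
It remains open whether a polynomial bound holds.
An explicit rate would follow from an effective version of Proposition~\ref{PRkey},
and a good rate seems to require a proof without Ramsey's theorem.
It is also open whether the factor $C^L$ in Theorem~\ref{THfn} can be removed.
Our argument needs a long range on which the optimal value is affine, as in
\eqref{flat}, and a general integrally convex function has no such range.

\end{document}
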